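\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bSigma}{\mathbf{\Sigma}}\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
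\newcommand{\E}{\mathbb{E}}\newcommand{\opt}{\mathrm{opt}}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Maximum entropy group knockoffs in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order group knockoffs for $p$ features are specified by a block-diagonal matrix, and their power depends on how this matrix is chosen. The maximum entropy (ME) choice solves a log-determinant program with up to order $p^2$ unknowns. The solvers in use have no bound on their running time, and large analyses rely on approximations that give up exact exchangeability.

We show that, up to logarithmic factors, this program costs no more than multiplying two $p\times p$ matrices. For every covariance matrix and every partition into groups, a randomized algorithm reaches accuracy $\eps$ in $O(p^\omega\log^8(p/\eps))$ arithmetic operations, where $\omega$ is an exponent of matrix multiplication. The bound involves neither the condition number nor the group sizes. Conversely, any accurate solver can be used to multiply binary matrices.

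A second, much simpler algorithm handles both the ME and the minimum variance-based reconstructability criteria with $O(p\log(p/\eps))$ rank-one updates. For groups of bounded size it runs in nearly linear time under factor models and hidden Markov models of linkage disequilibrium. Cyclic coordinate descent, in contrast, can need order $p^3$ updates.
\end{abstract}

\section{Introduction}

The knockoff filter selects the features that carry information on a response beyond what the other features provide, and it controls the false discovery rate (FDR) of the selection \citep{BC15,CFJL18}. In genome-wide association studies (GWAS), linkage disequilibrium (LD) makes nearby variants almost interchangeable, so one tests groups of variants \citep{DB16,KS19}. Second-order group knockoffs are well suited to this setting: they require only the covariance matrix $\bSigma$, and they can be used with summary statistics \citep{Chu23,Chen24}.

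These knockoffs are indexed by a matrix $\bS$ with one diagonal block per group. The maximum entropy (ME) criterion \citep{GZ19} and the minimum variance-based reconstructability (MVR) criterion \citep{SJ22} are the preferred ways of choosing it. \citet{Chu23} developed solvers for both in the grouped setting, and found that ME tends to have the best power. They also found the optimization to be a serious obstacle. With groups of size $k$, one sweep of their coordinate descent costs of order $p^3k$ operations, and no bound on the number of sweeps is available. To analyze a whole genome they retain a few key variables per group. This reduction is exact under a conditional independence assumption which, as they point out, real data satisfy only approximately. When several resolutions are analyzed \citep{GS23}, each partition needs its own knockoffs.

Existing theory does not remove the obstacle. Interior point methods for determinant maximization \citep{VBW98} take of order $\sqrt p$ Newton steps, each involving a linear system with about $pk/2$ unknowns. The running times of the faster general semidefinite solvers of \citet{Jiang20} and \citet{Huang22} are still at least of order $p^{\omega+1/2}+(pk)^\omega$. \citet{Askari21} reduce the cost of a sweep under a factor model, for ungrouped knockoffs. We know of no bound on the number of sweeps that holds uniformly in $\bSigma$ for any of the knockoff solvers.

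In this paper we determine the cost of ME group knockoffs up to logarithmic factors. Our main result (Theorem~\ref{thm:fast}) is that they can be computed in the time of a polylogarithmic number of $p\times p$ matrix products, for every $\bSigma$ and every partition. The additional unknowns that come with groups therefore cost essentially nothing, and $\bSigma$ need not be approximated. We also give a short algorithm for both ME and MVR (Theorem~\ref{thm:rankone}), which becomes nearly linear in $p$ for structured LD (Theorem~\ref{thm:nested}). This covers the low rank model that \citet{Chu23} raise as a direction for future work. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Criteria & Operations\\
\midrule
Cyclic coordinate descent & ME, MVR & $p^3k$ per sweep\\
\quad worst case, $k=1$ (Theorem~\ref{thm:cyclic}) & ME & at least $p^5$\\
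Path-following Newton method & ME & $\sqrt p\,(pk)^\omega$\\
\midrule
Algorithm~\ref{alg:rankone} & ME, MVR & $p^3+pk^3$\\
Algorithm~\ref{alg:rankone}, nested keys of rank $r$ & ME, MVR & $p(k^3+r^3)$\\
Algorithm~\ref{alg:fast} & ME & $p^\omega$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for groups of size $k$ and a fixed number of knockoff copies. Logarithmic factors are omitted.}\label{tab}
\end{table}

Section~\ref{sec:problem} sets up the optimization problems. Section~\ref{sec:rankone} describes the rank-one algorithm, Section~\ref{sec:fast} the recursive algorithm behind the main result, and Section~\ref{sec:ld} the implementation for structured LD matrices. Section~\ref{sec:lower} gives two lower bounds. All proofs are in the supplement.

\section{Problem statement}\label{sec:problem}

Let $X=(X_1,\dots,X_p)$ have covariance $\bSigma\succ0$. The variables are partitioned into $g$ groups of sizes $p_1,\dots,p_g$, and $k=\max_\gamma p_\gamma$. Second-order group knockoffs with $m\ge1$ copies are defined by a matrix $\bS=\diag(\bS_1,\dots,\bS_g)$. The joint covariance $\bG_\bS$ of $X$ and its copies has $m+1$ diagonal blocks equal to $\bSigma$, and all its other blocks equal $\bSigma-\bS$. We write
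\[
\bGamma=\tfrac{m+1}{m}\bSigma,\qquad \bD=\bGamma-\bS,\qquad \bQ_\gamma=(\bD^{-1})_{\gamma\gamma},
\]
and call a block-diagonal $\bS$ \emph{feasible} if $\bS\succ0$ and $\bD\succ0$. The matrix $\bG_\bS$ is orthogonally similar to $\diag(m\bD,\bS,\dots,\bS)$. Up to constants, the criteria $\log\det\bG_\bS^{-1}$ and $\tr\bG_\bS^{-1}$ are therefore
\begin{equation}\label{eq:loss}
L_{\rm ME}(\bS)=-\log\det\bD-m\log\det\bS,\qquad
L_{\rm MVR}(\bS)=\tr\bD^{-1}+m^2\tr\bS^{-1}.
\end{equation}
Each is strictly convex and diverges at the boundary of the feasible set, so it has a unique minimizer $\bS^\opt$. We set $\bD^\opt=\bGamma-\bS^\opt$ and measure accuracy by the \emph{gap}
\[
\Delta(\bS)=L(\bS)-L(\bS^\opt).
\]

For Gaussian $X$, every feasible $\bS$ gives valid group knockoffs, so the gap affects power and not FDR control. For ME, first-order optimality shows that $\Delta(\bS)/2$ is the Kullback--Leibler divergence of $\mathcal N(\mathbf 0,\bG_\bS)$ from $\mathcal N(\mathbf 0,\bG_{\bS^\opt})$. By Pinsker's inequality, with $n$ samples the power of any knockoff statistic differs from its power under exact ME knockoffs by at most $\sqrt{n\Delta(\bS)}/2$.

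Both of our algorithms start from the matrix with blocks
\[
\bS^{(0)}_\gamma=\frac1{2g}\big((\bGamma^{-1})_{\gamma\gamma}\big)^{-1}.
\]
Supplemental section~\ref{s:start} shows that, for either criterion,
\begin{equation}\label{eq:start}
\bS^{(0)}\succeq \frac{\bS^\opt}{2g},\qquad \bGamma-\bS^{(0)}\succeq\frac\bGamma2\succeq\frac{\bD^\opt}2 .
\end{equation}
The initial gap is thus at most $(m+1)p\log(2g)$ for ME, and at most $2g\,L_{\rm MVR}(\bS^\opt)$ for MVR.

We count exact arithmetic operations, comparisons and random draws. Throughout, $0<\eps\le1$, and $\omega\in(2,3]$ is any number such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Inversion and Gaussian elimination then have the same cost \citep{BH74,IMH82}. In Theorems~\ref{thm:rankone} and~\ref{thm:nested}, a symmetric eigendecomposition of size $k$ is counted as $O(k^3)$ operations. Theorem~\ref{thm:fast} uses no eigendecomposition.

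\vspace{.55cm}
\noindent{\huge\sc Methods}

\section{A rank-one algorithm for ME and MVR group knockoffs}\label{sec:rankone}

A simple example shows the difficulty. With $m=1$ and groups of size one, the loss
\begin{equation}\label{eq:toy}
-\sum_{j=0}^p\log s_j,\qquad s_0=1-\sum_{j=1}^ps_j,
\end{equation}
is a limit of ME losses (supplemental section~\ref{s:cyclic}). The variables share one resource, of which $s_0$ is unused. Suppose that $s_1=1/2$ and that all other $s_j$, including $s_0$, equal $1/(2p)$. The gap is of order $p$. Yet $p-1$ of the coordinates are already optimal given the others, and the remaining one can improve the loss by only $O(\log p)$. The usual analysis of randomized coordinate descent \citep{Nes12} rests on a uniformly chosen coordinate removing a fraction of order $1/p$ of the gap, which fails here.

The offending coordinate can be recognized by a large value of $\tr(\bS_\gamma\bQ_\gamma)$, which equals $s_j/s_0$ in the example. We visit such groups more often. Within a group we make a rank-one update, as in the PCA updates of \citet{Chu23} and in classical algorithms for optimal design \citep{Kha96}. The directions of \citet{Chu23} are computed once from $\bSigma$. Ours are recomputed at each visit, from the matrix that would minimize \eqref{eq:loss} if the term involving $\bD$ were linearized:
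\begin{equation}\label{eq:target}
\hat\bS_\gamma=m\bQ_\gamma^{-1}\quad\text{(ME)},\qquad
\hat\bS_\gamma=m\big((\bD^{-2})_{\gamma\gamma}\big)^{-1/2}\quad\text{(MVR)}.
\end{equation}

\begin{algorithm}
\caption{Adaptive rank-one updates for ME and MVR}\label{alg:rankone}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bSigma$, the groups, and $m$. Set $c=m+1$ for ME and $c=1$ for MVR.
\STATE \textbf{Initialize:} $\bS=\bS^{(0)}$.
\LOOP
\STATE Draw a group $\gamma$ with probability proportional to $c\,p_\gamma+\tr(\bS_\gamma\bQ_\gamma)$.
\STATE Diagonalize $\bS_\gamma$ and $\hat\bS_\gamma$ together: $\bS_\gamma=\sum_{i=1}^{p_\gamma}\bu_i\bu_i^t$ and $\hat\bS_\gamma=\sum_{i=1}^{p_\gamma}a_i\bu_i\bu_i^t$.
\STATE Set $\kappa_i=\bu_i^t\bQ_\gamma\bu_i$, and draw $i$ with probability proportional to $c+\kappa_i$.
\STATE Update $\displaystyle \bS_\gamma\leftarrow\bS_\gamma+\frac{a_i-1}{1+a_i\kappa_i}\,\bu_i\bu_i^t$.
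\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rankone}
For every $\bSigma\succ0$ and every partition, the iterates of Algorithm~\ref{alg:rankone} are feasible and the loss never increases. The expected number of updates until $\Delta\le\eps$ for ME, or until $\Delta\le\eps L_{\rm MVR}(\bS^\opt)$ for MVR, is
\[
O\big(mp\log(2mp/\eps)\big),
\]
with an absolute implied constant. Each update costs $O(p^2+k^3)$ operations.
\end{thm}

The proof is in supplemental section~\ref{s:rankone}. For large groups, the total number of updates is far smaller than the number of unknowns. The algorithm needs no tuning, no numerical line search and no clamping to the feasible region.

\section{Exploiting key variables in random subproblems}\label{sec:fast}

Algorithm~\ref{alg:rankone} chooses each update after seeing the effect of the previous one, which prevents us from batching updates into matrix products. For ME we can instead optimize over many groups at once, recursively.

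An \emph{instance} consists of a positive definite matrix $\bGamma$ of dimension $d\le p$, a partition, and a feasible $\bS$. If $A$ is a set of groups and the blocks outside $A$ are frozen, the Schur complement formula shows that what remains is again an ME instance, namely
\begin{equation}\label{eq:sub}
(\bGamma^A,\bS_A),\qquad \bGamma^A=\bS_A+\big((\bD^{-1})_{AA}\big)^{-1}.
\end{equation}
Its gap $\Delta_A\le\Delta$ is the largest decrease of the loss that can be obtained by changing only the blocks in $A$. We will show that a random subproblem is small, and that it nevertheless contains its share of the gap.

A random set of groups may include one very large group. However, this group interacts with the $d'$ other variables of the subproblem through at most $d'$ linear combinations. After a change of basis, it therefore has $d'$ key variables in the sense of \citet{Chu23}, with no assumption on $\bSigma$. The following lemma is a version of their Theorem~2 for this situation.

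\begin{lemma}[Key reduction]\label{lem:key}
Consider an instance of dimension $d$ whose largest group has $d-d'$ variables. In $O(d^\omega)$ operations one can form an instance of dimension $\min(d,2d')$ with no larger gap. Any feasible matrix of the new instance can be lifted, in $O(d^\omega)$ operations, to a feasible matrix of the old instance with the same gap.
\end{lemma}

In the example following \eqref{eq:toy}, a subproblem that misses the first coordinate has gap zero. We exclude such states beforehand. Fix a number $R\ge6mp$.

\begin{definition}
An instance is \emph{prepared} if $\bQ_\gamma\preceq8m\bS_\gamma^{-1}$ for all $\gamma$, $\bS^\opt\preceq R\bS$, and $\bD^\opt\preceq R\bD$.
\end{definition}

\begin{lemma}[Preparation]\label{lem:prep}
Any instance can be prepared in $O(d^\omega\log R)$ operations, by a change of $\bS$ that increases the gap by at most $\delta=15mp^2/R$.
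\end{lemma}

The next lemma is the central step. Put $\lambda=4\log R$ and $\Lambda=\lceil512\,m\lambda^3\rceil$.

\begin{lemma}[Random subproblems]\label{lem:sample}
Suppose that the instance is prepared, and let $A$ contain each group independently with probability $\rho\in(0,1)$. Then $\E\Delta_A\ge\rho\Delta/\Lambda$.
\end{lemma}

About $\Lambda/\rho$ random subproblems thus suffice to halve the gap. After key reduction, each of them costs on average a fraction $O(\rho^2)$ of the whole problem. Taking $\rho$ to be a small multiple of $1/\Lambda$ makes the recursive calls no more expensive than the work done outside them. We set
\begin{equation}\label{eq:par}
\rho=\frac1{32\Lambda},\qquad T=\frac{4\Lambda}{\rho}=128\Lambda^2,\qquad\text{so that}\quad 8T\rho^2=1.
\end{equation}

\begin{algorithm}
\caption{\textsc{Halve}: recursive reduction of the ME gap}\label{alg:fast}
\begin{algorithmic}[1]
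\STATE \textbf{Input:} an instance of dimension $d$. If $d=0$, there is nothing to do.
\FOR{$T$ rounds}
\STATE Prepare the instance (Lemma~\ref{lem:prep}).
\STATE Put each group in $A$ independently with probability $\rho$.
\STATE Form the subproblem \eqref{eq:sub} and reduce it (Lemma~\ref{lem:key}). Let $\tilde d$ be the resulting dimension.
\IF{$\tilde d\le d/2$}
\STATE Apply \textsc{Halve} to the reduced instance, and replace $\bS_A$ by the lift of the output.
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $\bS$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fast}
Let $R=C_0(mp/\eps)^8$, where $C_0$ is a sufficiently large absolute constant. For every $\bSigma\succ0$ and every partition, applying Algorithm~\ref{alg:fast} $\lceil\log_2(2(m+1)p\log(2p)/\eps)\rceil$ times, starting from $\bS^{(0)}$, returns a feasible $\bS$ with
\[
\E\big[L_{\rm ME}(\bS)\big]\le L_{\rm ME}(\bS^\opt)+\eps .
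\]
The expected number of operations is $O\big(m^2p^\omega\log^8(2mp/\eps)\big)$. The implied constant depends only on the algorithm used for matrix multiplication.
\end{thm}

The lemmas and the theorem are proved in supplemental section~\ref{s:fast}. Recursion on random subproblems is familiar from linear programming \citep{Cla95}. The proof of Lemma~\ref{lem:sample} replaces the log-determinant by a trace exponential, controlled through the Golden--Thompson inequality as in \citet{AW02}. To this surrogate it applies a duality gap argument in the style of \citet{SZ13}. The surrogate appears only in the analysis.

\section{Group knockoffs for structured LD matrices}\label{sec:ld}

For a whole chromosome, even storing a dense $\bSigma$ is burdensome. We now suppose that key variables exist at every level of a hierarchy.

\begin{definition}\label{def:nested}
The matrix $\bSigma$ has \emph{nested keys of rank $r$} if the groups are the leaves of a balanced binary tree, and each node $I$, viewed as a set of variables, has a matrix $\bU_I\in\mathbb R^{|I|\times r}$ with the following property. If $I$ has children $I_1$ and $I_2$, then
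\[
\bU_I=\diag(\bU_{I_1},\bU_{I_2})\,\bR_I,\qquad \bSigma_{I_1I_2}=\bU_{I_1}\bC_I\bU_{I_2}^t
\]
for some $\bR_I\in\mathbb R^{2r\times r}$ and $\bC_I\in\mathbb R^{r\times r}$. We assume that $\bSigma$ is given through the matrices $\bR_I$ and $\bC_I$ and the leaf matrices $\bSigma_{\gamma\gamma}$ and $\bU_\gamma$.
\end{definition}

For Gaussian $X$, the variables in $I$ are then independent of all others given the $r$ keys $\bU_I^t\bSigma_{II}^{-1}X_I$. Numerical analysts call such matrices hierarchically semiseparable \citep{CGP06}. Two examples matter for genetic data.

\begin{description}
\item[Factor models.] If $\bSigma$ is block-diagonal plus $\bU\bC\bU^t$, with $\bU\in\mathbb R^{p\times r}$, let $\bU_I$ consist of the rows of $\bU$ in $I$, and take $\bC_I=\bC$.
\item[Hidden Markov models.] For a hidden chain with $K$ states and transition matrices $\bP_j$, as in the haplotype model used by \citet{SSC19}, one has $\Sigma_{ij}=\mathbf a_i^t\bP_{i+1}\cdots\bP_j\mathbf b_j$ for $i<j$. Here $\mathbf b_j$ lists the centered conditional means of $X_j$ given its state, and $\mathbf a_i$ is $\mathbf b_i$ multiplied entrywise by the state probabilities. With contiguous groups, the nodes are intervals $I=[s,e]$. Taking $\big(\mathbf a_j^t\bP_{j+1}\cdots\bP_e,\ (\bP_s\cdots\bP_j\mathbf b_j)^t\big)$ as row $j$ of $\bU_I$, with $\bP_1=\bI$, gives $r=2K$.
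\end{description}
Ranks add when covariances are added, so a hidden Markov model can be combined with factors for population structure.

\begin{thm}\label{thm:nested}
If $\bSigma$ has nested keys of rank $r$, Algorithm~\ref{alg:rankone} can be implemented exactly with $O(k^3+r^3\log(2p))$ operations per update. For both ME and MVR, it reaches the accuracy of Theorem~\ref{thm:rankone} in an expected number of operations
\[
O\Big(mp\,\big(k^3+r^3\log(2p)\big)\log(2mp/\eps)\Big).
\]
\end{thm}

The proof is in supplemental section~\ref{s:nested}. Under these models a chromosome does not have to be cut into approximately independent blocks.

\vspace{.75cm}
\noindent{\huge\sc Results}

\section{Lower bounds on compute times}\label{sec:lower}

\subsection{Comparison with matrix multiplication}

The exponent in Theorem~\ref{thm:fast} cannot be lowered without finding a faster way to multiply binary matrices.

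\begin{thm}\label{thm:mm}
Let $m=1$ and let $p$ be a multiple of $4$. The integer product of two $\{0,1\}$-matrices of size $p/4$ can be computed with $O(p^2)$ arithmetic operations and roundings, together with one call to any solver that returns a feasible $\bS$ with ME gap at most $p^{-8}/32$ for a $p\times p$ correlation matrix with two groups.
\end{thm}

\subsection{Comparison with cyclic coordinate descent}

With $m=1$ and groups of size one, both types of update in Algorithm~1 of \citet{Chu23} reduce to
\begin{equation}\label{eq:cyclic}
S_{jj}\leftarrow\tfrac12\big(S_{jj}+1/(\bD^{-1})_{jj}\big).
\end{equation}
A sweep applies \eqref{eq:cyclic} for $j=1,\dots,p$ in turn. Their starting point is $\frac12\min\{1,2\lambda_{\min}(\bSigma)\}\bI$.

\begin{thm}\label{thm:cyclic}
For every $p\ge16$ there is an equicorrelated $\bSigma\succ0$ for which this iteration still has ME gap at least $p/32$ after $\lfloor p^2/2048\rfloor$ sweeps.
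\end{thm}

On this example the cyclic order needs order $p^3$ updates, whereas Algorithm~\ref{alg:rankone} needs $O(p\log(p/\eps))$. A similar factor of $p^2$ between cyclic and random orders is known for quadratic objectives \citep{SY21}. The two theorems are proved in supplemental sections~\ref{s:mm} and~\ref{s:cyclic}.

\section{Discussion}

We have shown that ME group knockoffs can be optimized, for an arbitrary covariance matrix and arbitrary groups, within logarithmic factors of the cost of a single matrix factorization. The standard way of sampling the knockoffs already requires such a factorization. Key variables, which \citet{Chu23} use to approximate the distribution of $X$, enter here as an exact reduction of subproblems.

The results have limitations. The constants in Algorithm~\ref{alg:fast} are far too large for practical use. Its role is to establish the complexity of the problem, and Algorithm~\ref{alg:rankone} is the one intended for implementation. We report no numerical experiments and have not analyzed rounding errors. For MVR we obtain Theorems~\ref{thm:rankone} and~\ref{thm:nested} but not matrix multiplication time, and the SDP criterion of \citet{Chu23} is not covered. Finally, it remains open whether unweighted updates in uniformly random order always converge in polylogarithmically many sweeps.

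\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\noindent{\Huge\sc Supplementary information}

\bigskip
\noindent For symmetric matrices we write $\langle\bA,\bB\rangle=\tr(\bA\bB)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\section{The starting point}\label{s:start}

Let $\bB=2g\,\bS^{(0)}$, so that $\bB^{-1}$ is the block-diagonal part of $\bGamma^{-1}$. If $\bS$ is feasible, then $\bS^{-1}\succeq\bGamma^{-1}$. Taking diagonal blocks gives $\bS^{-1}\succeq\bB^{-1}$, hence $\bS\preceq\bB$. Next, split a vector $\bv$ into its pieces $\bv_\gamma$ supported on the groups. The Cauchy--Schwarz inequality gives
\[
\|\bGamma^{-1/2}\bv\|^2\le g\sum_\gamma\|\bGamma^{-1/2}\bv_\gamma\|^2=g\,\bv^t\bB^{-1}\bv ,
\]
hence $\bB\preceq g\bGamma$. These two bounds prove \eqref{eq:start}.

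\section{Proof of Theorem \ref{thm:rankone}}\label{s:rankone}

Fix a feasible $\bS$, and imagine carrying out step 5 in every group. This gives $p$ triples $(\bu_i,a_i,\kappa_i)$, where we pad each $\bu_i$ with zeros. Within a group the $\kappa_i$ sum to $\tr(\bS_\gamma\bQ_\gamma)$. The algorithm therefore selects $i$ with probability $(c+\kappa_i)/Z$, where $Z=\sum_{i=1}^p(c+\kappa_i)$.

The vectors $\bv_i=\bS^{-1}\bu_i$ form the basis dual to the $\bu_i$. With $\hat\bS=\diag(\hat\bS_1,\dots,\hat\bS_g)$, we have
\[
\bS^{-1}=\sum_i\bv_i\bv_i^t,\qquad \hat\bS^{-1}=\sum_i\bv_i\bv_i^t/a_i,\qquad \hat\bS^{-1}\bu_i=\bv_i/a_i .
\]

\subsection{Feasibility}

For ME, $\bQ_\gamma=m\hat\bS_\gamma^{-1}$, so $a_i\kappa_i=m$. For MVR, $\bQ_\gamma^2\preceq(\bD^{-2})_{\gamma\gamma}$, and operator monotonicity of the square root gives $\bQ_\gamma\preceq m\hat\bS_\gamma^{-1}$. In both cases $a_i\kappa_i\le m$.

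Let $\theta_i=(a_i-1)/(1+a_i\kappa_i)$ be the step size, and let primes denote updated values. By the matrix determinant lemma,
\begin{equation}\label{eq:dets}
\frac{\det\bS'}{\det\bS}=1+\theta_i=\frac{a_i(1+\kappa_i)}{1+a_i\kappa_i},\qquad
\frac{\det\bD'}{\det\bD}=1-\theta_i\kappa_i=\frac{1+\kappa_i}{1+a_i\kappa_i}\ge\frac{1+\kappa_i}{m+1}.
\end{equation}
Both ratios are positive and the update has rank one, so $\bS'$ is feasible.

\subsection{Progress in one update}

Write $L(\bS)=L_1(\bD)+L_2(\bS)$ as in \eqref{eq:loss}. Put $\bF=\bD^{-1}$ for ME and $\bF=\bD^{-2}$ for MVR. Convexity of $L_1$ gives
\[
L(\bS^\opt)\ge L_1(\bD)+\langle\bF,\bS^\opt-\bS\rangle+L_2(\bS^\opt).
\]
Over positive definite block-diagonal matrices, $\langle\bF,\cdot\rangle+L_2(\cdot)$ is minimized at $\hat\bS$, because \eqref{eq:target} is its first-order condition. Hence
\begin{equation}\label{eq:dual}
\Delta\le L_2(\bS)-L_2(\hat\bS)-\langle\bF,\hat\bS-\bS\rangle=\sum_{i=1}^p\ell_i ,
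\end{equation}
with terms $\ell_i\ge0$ that we now compute. We also compute the decrease $h_i$ of the loss under update $i$.

For ME, the identity $a_i=m/\kappa_i$ and \eqref{eq:dets} give $\ell_i=\ell(\kappa_i)$ and $h_i=h(\kappa_i)$, where
\[
\ell(\kappa)=\kappa-m-m\log\frac\kappa m,\qquad
h(\kappa)=(m+1)\log\frac{1+\kappa}{1+m}-m\log\frac\kappa m .
\]
Both functions vanish at $m$. Their derivatives are $\ell'(\kappa)=1-m/\kappa$ and $h'(\kappa)=\ell'(\kappa)/(1+\kappa)$. Integrating from $m$ gives $h(\kappa)\ge\ell(\kappa)/(1+\max(m,\kappa))$.

For MVR, let $w_i=m^2\|\bv_i\|^2$. Then $\bu_i^t\bD^{-2}\bu_i=m^2\|\hat\bS^{-1}\bu_i\|^2=w_i/a_i^2$, and so
\[
\ell_i=w_i\Big(1-\frac1{a_i}\Big)-\frac{w_i}{a_i^2}(a_i-1)=w_i\Big(1-\frac1{a_i}\Big)^2 .
\]
The Sherman--Morrison formula and \eqref{eq:dets} give
\[
h_i=\frac{w_i\theta_i}{1+\theta_i}-\frac{w_i}{a_i^2}\,\frac{\theta_i}{1-\theta_i\kappa_i}=\frac{\ell_i}{1+\kappa_i}.
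\]

In both cases $h_i\ge\ell_i/(c+\kappa_i)\ge0$. Conditionally on $\bS$, therefore,
\begin{equation}\label{eq:progress}
\E[\Delta-\Delta']\ge\frac1Z\sum_i\ell_i .
\end{equation}

\subsection{Number of updates}

The normalizer $Z$ is not bounded, and we account for it with a potential function. Let $\eps_0$ be the target gap. Define $\psi(x)=x/\eps_0$ for $0\le x\le\eps_0$, and $\psi(x)=1+\log(x/\eps_0)$ for $x>\eps_0$. This function is nonnegative and concave, so
\[
\psi(\Delta)-\psi(\Delta')\ge(\Delta-\Delta')/\Delta\qquad\text{when }\Delta>\eps_0 .
\]
For each criterion we exhibit a nonnegative potential $\Psi$ whose conditional expected decrease is at least $1$ while $\Delta>\eps_0$. By optional stopping, the expected number of updates is then at most the initial value of $\Psi$.

For ME, let $N=3(m+1)p$. The function $\ell(\kappa)-\kappa/2$ has minimum $-m\log2$, so $\kappa\le2\ell(\kappa)+2m$ and $Z\le N+2\sum_i\ell_i$. Since $x/(N+2x)$ is increasing, \eqref{eq:dual} and \eqref{eq:progress} give $\E[\Delta-\Delta']\ge\Delta/(N+2\Delta)$. We can thus take
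\[
\Psi=N\psi(\Delta)+2\Delta .
\]

For MVR, let $N=(m+1)p$. By \eqref{eq:dets}, and because a distribution on $p$ points has entropy at most $\log p$,
\[
\E\log\frac{\det\bD'}{\det\bD}\ge\sum_i\frac{1+\kappa_i}Z\log\frac{1+\kappa_i}{m+1}\ge\log\frac ZN .
\]
Together with \eqref{eq:dual} and \eqref{eq:progress}, this shows that
\[
\Psi=N\psi(\Delta)+\log\det\bGamma-\log\det\bD
\]
decreases in expectation by at least $N/Z+\log(Z/N)\ge1$.

By \eqref{eq:start}, both potentials start at $O(mp\log(2mp/\eps))$. Finally, the Sherman--Morrison formula maintains $\bD^{-1}$ and $\bD^{-2}$ in $O(p^2)$ operations per update. The group weights take $O(p^2)$ operations, and steps 5--7 take $O(k^3)$. \qed

\section{Proof of Theorem \ref{thm:fast}}\label{s:fast}

\subsection{Proof of Lemma \ref{lem:key}}

If $d\le2d'$, keep the instance as it is. Otherwise, regard $\bGamma$ as a covariance matrix. An invertible change of basis within one group, applied to both $\bGamma$ and $\bS$, changes the ME loss by a constant and so preserves gaps.

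The covariance between the largest group and the other variables has only $d'$ columns. Gaussian elimination therefore gives a basis of this group in which $d-2d'$ variables, labelled $\dagger$, are uncorrelated with all other groups. Replace the remaining $d'$ variables of the group by their residuals after regression on the $\dagger$ variables. Now $\bGamma=\diag(\bGamma^\star,\bGamma^\dagger)$, where $\star$ labels all the $2d'$ variables other than $\dagger$.

Let $\bS^\star$ and $\bS^\dagger$ be the corresponding principal submatrices of any feasible $\bS$. They are feasible for $\bGamma^\star$ and $\bGamma^\dagger$. By Fischer's inequality,
\[
\det\bS\le\det\bS^\star\det\bS^\dagger,\qquad
\det\bD\le\det(\bGamma^\star-\bS^\star)\det(\bGamma^\dagger-\bS^\dagger).
\]
Thus the loss is at least the sum of the two separate losses, with equality when $\bS=\diag(\bS^\star,\bS^\dagger)$. The $\dagger$ problem has a single group, and its solution is $\frac m{m+1}\bGamma^\dagger$. The instance $(\bGamma^\star,\bS^\star)$ and the lift $\bS^\star\mapsto\diag(\bS^\star,\frac m{m+1}\bGamma^\dagger)$, followed by the inverse change of basis, have the stated properties. \qed

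\subsection{Proof of Lemma \ref{lem:prep}}

Let $\tau=3p/R\le1/2$. First replace $\bS$ by $(1-\tau)\bS+\tau\bS^{(0)}$, where $\bS^{(0)}$ is the starting point of the instance at hand. The new $\bS$ and $\bD$ dominate $1-\tau$ times the old ones, so the loss increases by at most $2(m+1)d\tau$. By \eqref{eq:start}, we now have
\begin{equation}\label{eq:mixed}
\bS\succeq\frac\tau{2p}\bS^\opt,\qquad\bD\succeq\frac\tau2\bD^\opt .
\end{equation}

Next let $\nu=\lceil\log_2(1/\tau)\rceil$ and define the rational function
\[
x(\kappa)=\frac1{4m}\cdot\frac{\kappa^\nu}{\kappa^\nu+(8m)^\nu}.
\]
Visit each group once, in order. With $\bK=\bS_\gamma^{1/2}\bQ_\gamma\bS_\gamma^{1/2}$ evaluated at the current $\bS$, subtract from $\bS_\gamma$ the matrix
\[
\bS_\gamma^{1/2}x(\bK)\bS_\gamma^{1/2}=\bS_\gamma\,x(\bQ_\gamma\bS_\gamma).
\]
The right side shows that no square root is needed. Since $0\le x\le1/4$, the pass multiplies $\bS$ by at least $3/4$ in the positive semidefinite order, and it can only increase $\bD$. So $\bS$ stays feasible, and \eqref{eq:mixed} gives $\bS^\opt\preceq R\bS$ and $\bD^\opt\preceq R\bD$ at the end.

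The matrix $\bQ_\gamma^{-1}$ is a Schur complement of $\bD$, so it increases by exactly what is subtracted from $\bS_\gamma$. Each eigenvalue $\kappa$ of $\bK$ thus becomes
\[
\frac{\kappa(1-x)}{1+\kappa x}\le\min(\kappa,1/x)\le8m,\qquad x=x(\kappa),
\]
because $x\ge1/(8m)$ when $\kappa\ge8m$. Hence $\bQ_\gamma\preceq8m\bS_\gamma^{-1}$ after the visit. Later visits can only decrease $\bQ_\gamma$, so the inequality persists.

Each eigenvalue contributes $-\log(1+\kappa x)-m\log(1-x)$ to the change in the loss, and $-m\log(1-x)\le2mx$. If $\kappa\ge4m$, then $\log(1+\kappa x)\ge\log(1+4mx)\ge2mx$, so the contribution is not positive. If $\kappa<4m$, it is at most $2mx\le\tau/2$. The two stages together increase the loss by at most $2(m+1)d\tau+d\tau/2\le5mp\tau=\delta$.

To carry out the pass quickly we delay updates recursively, as in \citet{Har09}. To visit a list $I$ of groups, given $(\bD^{-1})_{II}$, split the list into halves. Visit the first half, using the relevant submatrix. Update $(\bD^{-1})_{II}$ by inverting it, adding what was subtracted from $\bS$, and inverting again. Then visit the second half. Each of the $O(\log R)$ levels costs $O(d^\omega)$, and the visit to group $\gamma$ itself costs $O(p_\gamma^\omega\nu)$. The total is $O(d^\omega\log R)$. \qed

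\subsection{Proof of Lemma \ref{lem:sample}}

Let $\bV=\bD^{-1/2}\bS^{1/2}$, and let $\bV_\gamma$ consist of its columns in group $\gamma$. Since the instance is prepared,
\begin{equation}\label{eq:V}
\bV_\gamma^t\bV_\gamma=\bS_\gamma^{1/2}\bQ_\gamma\bS_\gamma^{1/2}\preceq8m\bI .
\end{equation}
For symmetric block-diagonal $\bH$, put $\bM(\bH)=\bV\bH\bV^t$. Moving from $\bS$ to $\bS^{1/2}(\bI+\bH)\bS^{1/2}$ decreases the loss by
\[
f(\bH)=\log\det(\bI-\bM(\bH))+m\log\det(\bI+\bH).
\]
On the set $\|\bH\|\le1/2$, define the concave surrogate
\[
\tilde f(\bH)=-\frac1\lambda\tr\big(e^{\lambda\bM(\bH)}-\bI\big)+m\tr(\bH-\bH^2),
\]
and let $\tilde\Delta$ be its maximum. Note that $\tilde f(\mathbf 0)=0$ and $\lambda\ge4$.

\paragraph{Step 1: if $\tilde f(\bH)\ge0$, the move is feasible and $f(\bH)\ge\tilde f(\bH)$.}
Since $\tr(\bH-\bH^2)\le d/4$, the hypothesis gives
\[
\tr e^{\lambda\bM(\bH)}\le d(1+m\log R)\le R^2=e^{\lambda/2}.
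\]
Hence $\bM(\bH)\preceq\bI/2$, and the move is feasible. For $x\le1/2$, the function $\log(1-x)+(e^{\lambda x}-1)/\lambda$ is nonnegative: it vanishes at $0$, and its derivative $e^{\lambda x}-1/(1-x)$ has the sign of $x$. Also $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Applying these inequalities to the eigenvalues of $\bM(\bH)$ and of $\bH$ proves the claim.

\paragraph{Step 2: one block update of the surrogate.}
Fix $\bH$ with $\|\bH\|\le1/2$. Let $\bP=e^{\lambda\bM(\bH)}$ and $\bP_\gamma=\bV_\gamma^t\bP\bV_\gamma$. Linearizing the exponential term gives the block objectives
\[
\phi_\gamma(\bB)=m\tr(\bB-\bB^2)-\langle\bP_\gamma,\bB\rangle,\qquad\|\bB\|\le1/2 .
\]
Let $e_\gamma=\max\phi_\gamma-\phi_\gamma(\bH_\gamma)$. By convexity of the trace exponential,
\begin{equation}\label{eq:fw}
\tilde\Delta-\tilde f(\bH)\le\sum_\gamma e_\gamma .
\end{equation}

Write $\bP_\gamma=\bP^-+\bP^+$, where $\bP^-$ is obtained by capping the eigenvalues of $\bP_\gamma$ at $2m$. Put $\hat\bH=\frac12(\bI-\bP^-/m)$. Then $\|\hat\bH\|\le1/2$, $\bP^+\succeq0$ and $\bP^+(\hat\bH+\bI/2)=\mathbf 0$. Completing the square gives
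\[
\phi_\gamma(\hat\bH)-\phi_\gamma(\bB)=m\|\hat\bH-\bB\|_F^2+\langle\bP^+,\bB+\bI/2\rangle\ge0 .
\]
So $\hat\bH$ maximizes $\phi_\gamma$. With $\bJ=\hat\bH-\bH_\gamma$ and $\bC=\bH_\gamma+\bI/2$, we obtain
\[
e_\gamma=m\|\bJ\|_F^2+\langle\bP^+,\bC\rangle .
\]
Now $\bJ\bP^+\bJ=\bC\bP^+\bC$, and $\bC^2\preceq\bC$ because $0\preceq\bC\preceq\bI$. Therefore
\begin{equation}\label{eq:curv}
\langle\bP_\gamma,\bJ^2\rangle\le2m\|\bJ\|_F^2+\langle\bP^+,\bC\rangle\le2e_\gamma ,
\end{equation}
however large $\bP_\gamma$ may be.

Replace $\bH_\gamma$ by $\bH_\gamma+\eta\bJ$, with $\eta=1/(32m\lambda)$. This keeps $\|\bH\|\le1/2$, and adds $\bE=\lambda\eta\bV_\gamma\bJ\bV_\gamma^t$ to $\lambda\bM(\bH)$. By \eqref{eq:V} and $\|\bJ\|\le1$,
\[
\|\bE\|\le\tfrac14,\qquad \bE^2\preceq8m\lambda^2\eta^2\,\bV_\gamma\bJ^2\bV_\gamma^t .
\]
The Golden--Thompson inequality states that $\tr e^{\bA+\bB}\le\tr(e^\bA e^\bB)$ for symmetric matrices \citep[Section IX.3]{Bha97}. Combined with $e^\bE\preceq\bI+\bE+\bE^2$, it shows that $\lambda^{-1}\tr e^{\lambda\bM(\bH)}$ increases by at most
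\[
\eta\langle\bP_\gamma,\bJ\rangle+8m\lambda\eta^2\langle\bP_\gamma,\bJ^2\rangle .
\]
By \eqref{eq:curv} and the concavity of $\phi_\gamma$, the surrogate $\tilde f$ thus increases by at least
\begin{equation}\label{eq:gain}
\phi_\gamma(\bH_\gamma+\eta\bJ)-\phi_\gamma(\bH_\gamma)-16m\lambda\eta^2e_\gamma
\ \ge\ \frac{\eta e_\gamma}2=\frac{e_\gamma}{64m\lambda}.
\end{equation}

\paragraph{Step 3: a random set of blocks.}
Give each group an independent Poisson clock of rate one. Start from $\bH(0)=\mathbf 0$, and apply the update of Step 2 to a group whenever its clock rings. By \eqref{eq:fw} and \eqref{eq:gain},
\[
\frac{\mathrm d}{\mathrm ds}\,\E\tilde f(\bH(s))\ge\frac{\tilde\Delta-\E\tilde f(\bH(s))}{64m\lambda}.
\]
Stop at time $s=-\log(1-\rho)\ge\rho$. The set of groups whose clocks have rung has the law of $A$, and $\bH(s)$ vanishes outside this set. The surrogate never decreases along the process, so Step 1 applies to $\bH(s)$. It follows that
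\begin{equation}\label{eq:step3}
\E\Delta_A\ge\E\tilde f(\bH(s))\ge\big(1-e^{-\rho/(64m\lambda)}\big)\tilde\Delta\ge\frac{\rho\,\tilde\Delta}{128m\lambda}.
\end{equation}

\paragraph{Step 4: $\Delta\le4\lambda^2\tilde\Delta$.}
Now let $\bH$ maximize $\tilde f$, with $\bP$, $\bP_\gamma$ and $\phi_\gamma$ as in Step 2. By \eqref{eq:gain}, every $e_\gamma$ is zero. Let $y_1,\dots,y_d$ be the eigenvalues of $\bP$, and let $\mu_1,\dots,\mu_d$ be those of all the matrices $\bP_\gamma/m$. Since $\sum_\gamma\langle\bP_\gamma,\bH_\gamma\rangle=\lambda^{-1}\tr(\bP\log\bP)$, and since the maximizer of $\phi_\gamma$ commutes with $\bP_\gamma$,
\[
\tilde\Delta=\frac1\lambda\sum_i(y_i\log y_i-y_i+1)+m\sum_i\max_{|x|\le1/2}\big\{(1-\mu_i)x-x^2\big\}.
\]

Put $\chi(y)=\min\{|y-1|,(y-1)^2\}$ and $\Xi=\sum_i\chi(y_i)+m\sum_i\chi(\mu_i)$. The maximum in the display equals $(1-\mu_i)^2/4$ if $\mu_i\le2$, and $(\mu_i-1)/2-1/4$ otherwise. It is therefore at least $\chi(\mu_i)/4$. Similarly $y\log y-y+1\ge\chi(y)/4$. This holds on $(0,2]$ because the second derivative of the left side is at least $1/2$ there, and it extends to $y>2$ by convexity. Hence
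\begin{equation}\label{eq:Xi}
\tilde\Delta\ge\Xi/(4\lambda).
\end{equation}

To bound $\Delta$ by $\Xi$, observe that for $y\ge0$ and $0<w\le R$,
\begin{equation}\label{eq:scalar}
\log w-y(w-1)\le\lambda\chi(y).
\end{equation}
Indeed, for $y\ge1/2$ the left side is at most $y-1-\log y\le\chi(y)$. For $y<1/2$ it is at most $\log R=\lambda/4$, while $\chi(y)\ge1/4$.

Let $\bH^\opt$ be the move to $\bS^\opt$, and set
\[
\bW=\bI-\bM(\bH^\opt)=\bD^{-1/2}\bD^\opt\bD^{-1/2},\qquad\bW_\gamma=\bI+\bH^\opt_\gamma .
\]
Because the instance is prepared, these positive definite matrices are all at most $R\bI$. They satisfy $\langle\bP,\bW-\bI\rangle+\sum_\gamma\langle\bP_\gamma,\bW_\gamma-\bI\rangle=0$, so
\[
\Delta=\Big[\log\det\bW-\langle\bP,\bW-\bI\rangle\Big]+m\sum_\gamma\Big[\log\det\bW_\gamma-\langle\bP_\gamma/m,\bW_\gamma-\bI\rangle\Big].
\]
In each bracket, pass to an orthonormal eigenbasis of $\bP$ or $\bP_\gamma$. Bound the determinant by the product of the diagonal entries (Hadamard's inequality), and apply \eqref{eq:scalar} to each entry. This gives $\Delta\le\lambda\Xi$, and \eqref{eq:Xi} yields $\Delta\le4\lambda^2\tilde\Delta$.

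Combining this with \eqref{eq:step3}, we conclude that $\E\Delta_A\ge\rho\Delta/(512m\lambda^3)\ge\rho\Delta/\Lambda$. \qed

\subsection{Analysis of the recursion}

Consider one round on an instance of dimension $d\ge1$. Let $d_A$ be the number of variables in $A$, and let $d'$ be the number outside its largest group. Then
\[
(d')^2\le d_Ad'\le\sum_{\gamma\in A}p_\gamma(d_A-p_\gamma)=\sum_{\gamma\ne\gamma'}p_\gamma p_{\gamma'}\mathbf 1\{\gamma,\gamma'\in A\}.
\]
Since $\tilde d\le\min(d,2d')$ and $\omega\ge2$, it follows that
\begin{equation}\label{eq:size}
\E\tilde d^{\,2}\le4\rho^2d^2,\qquad\E\tilde d^{\,\omega}\le4\rho^2d^\omega,\qquad\Pr(\tilde d>d/2)\le16\rho^2 .
\end{equation}
By Lemmas~\ref{lem:key} and~\ref{lem:prep}, the round costs at most $C_1\lambda d^\omega$ operations outside the recursive call, for a constant $C_1$.

We prove by induction on $d$ that, for every instance,
\begin{equation}\label{eq:ind}
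\E\Delta_{\rm out}\le\tfrac12\Delta_{\rm in}+2T\delta d^2,\qquad\E[\text{cost}]\le2TC_1\lambda d^\omega .
\end{equation}
The case $d=0$ is trivial. For $d\ge1$, condition on the state at the start of a round, with gap $\Delta$. Let $\bar\Delta\le\Delta+\delta$ be the gap after preparation. Lemma~\ref{lem:sample}, the bound $\Delta_A\le\bar\Delta$, \eqref{eq:size} and \eqref{eq:par} give
\[
\E\big[\Delta_A\mathbf 1\{\tilde d\le d/2\}\big]\ge\Big(\frac\rho\Lambda-16\rho^2\Big)\bar\Delta=\frac{2\bar\Delta}T .
\]
When $\tilde d\le d/2$, Lemma~\ref{lem:key} and the induction hypothesis show that step 7 decreases the loss by at least $\Delta_A/2-2T\delta\tilde d^{\,2}$, in expectation given $A$. The expected gap at the end of the round is therefore at most
\[
\Big(1-\frac1T\Big)\bar\Delta+8T\rho^2\delta d^2\le\Big(1-\frac1T\Big)\Delta+2\delta d^2 .
\]
The expected cost of the round is at most $(1+8T\rho^2)C_1\lambda d^\omega=2C_1\lambda d^\omega$. Iterating over the $T$ rounds proves \eqref{eq:ind}.

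The initial gap is at most $(m+1)p\log(2p)$. After the number of calls specified in the theorem, the expected gap is thus at most
\[
\frac\eps2+4T\delta p^2=\frac\eps2+\frac{60mp^4T}R .
\]
We have $T=O(m^2\log^6R)=O(m^2\sqrt R)$. The last term is therefore $O(m^3p^4/\sqrt R)$, which is at most $\eps/2$ when $C_0$ is large enough. Finally, $\lambda=O(\log(2mp/\eps))$, and there are $O(\lambda)$ calls, each of expected cost $O(m^2\lambda^7p^\omega)$. \qed

\section{Proof of Theorem \ref{thm:nested}}\label{s:nested}

We use the recursive Woodbury identities that underlie fast direct solvers \citep{MR05,CGP06}, and store enough to sample a group as well. For a node $I$, define
\[
\bP_I=\bD_{II}^{-1}\bU_I,\qquad\bM_I=\bU_I^t\bP_I,\qquad\bN_I=\bP_I^t\bS_{II}\bP_I,\qquad z_I=\tr(\bS_{II}\bD_{II}^{-1}),
\]
where $\bD_{II}^{-1}$ is the inverse of the principal submatrix. We store $\bM_I$, $\bN_I$ and $z_I$, but not $\bP_I$.

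\paragraph{Upward recursion.}
For an internal node, a bar denotes the block-diagonal matrix formed from its two children, for example $\bar\bM=\diag(\bM_{I_1},\bM_{I_2})$. Then
\[
\bD_{II}=\bar\bD+\bar\bU\bB\bar\bU^t,\qquad
\bB=\frac{m+1}m\begin{pmatrix}\mathbf 0&\bC_I\\\bC_I^t&\mathbf 0\end{pmatrix}.
\]
The matrix $\bI+\bB\bar\bM$ is invertible, since its determinant is $\det\bD_{II}/\det\bar\bD>0$. Put $\bW_I=(\bI+\bB\bar\bM)^{-1}\bB$ and $\bT_I=(\bI+\bB\bar\bM)^{-1}\bR_I$. Woodbury's formula gives
\begin{equation}\label{eq:wood}
\bD_{II}^{-1}=\bar\bD^{-1}-\bar\bP\bW_I\bar\bP^t,\qquad\bP_I=\bar\bP\bT_I .
\end{equation}
Consequently
\[
\bM_I=\bR_I^t\bar\bM\bT_I,\qquad\bN_I=\bT_I^t\bar\bN\bT_I,\qquad z_I=z_{I_1}+z_{I_2}-\tr(\bW_I\bar\bN).
\]
A change of $\bS_\gamma$ affects only the leaf $\gamma$ and its ancestors. Refreshing them costs $O(k^3+r^3\log(2p))$.

\paragraph{Downward recursion.}
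Every node has an $r\times r$ matrix $\bE_I$ with
\[
(\bD^{-1})_{II}=\bD_{II}^{-1}+\bP_I\bE_I\bP_I^t .
\]
At the root, take $\bE_I=\mathbf 0$. By \eqref{eq:wood}, we may take $\bE_{I_1}$ and $\bE_{I_2}$ to be the two diagonal blocks of $\bT_I\bE_I\bT_I^t-\bW_I$. The total sampling weight of the groups below $I$ is then
\[
c|I|+\tr\big(\bS_{II}(\bD^{-1})_{II}\big)=c|I|+z_I+\tr(\bE_I\bN_I).
\]
Descend from the root, choosing each child with probability proportional to its weight. This draws $\gamma$ from the distribution in step 4 and yields $\bQ_\gamma$, in $O(k^3+r^3\log(2p))$ operations.

For MVR we also need $(\bD^{-2})_{\gamma\gamma}$, which is minus the derivative of $((\bD+x\bI)^{-1})_{\gamma\gamma}$ at $x=0$. Adding $x\bI$ changes only the input at the leaves. We therefore store each quantity together with its derivative in $x$, which multiplies the cost by a constant.

Finally, $\bS^{(0)}$ is obtained from one complete upward and downward pass with $\bS=\mathbf 0$. This and the initialization of the stored values cost $O(g(k^3+r^3))$. Theorem~\ref{thm:rankone} bounds the number of updates. \qed

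\section{Proof of Theorem \ref{thm:mm}}\label{s:mm}

Let $\bM$ and $\bN$ be the two binary matrices. Set $\eta=p^{-2}$ and
\[
\bA=\begin{pmatrix}\bM&\mathbf 0\\\bN^t&\mathbf 0\end{pmatrix},\qquad
\bSigma=\begin{pmatrix}\bI&\eta\bA\\\eta\bA^t&\bI\end{pmatrix},
\]
with two groups of size $p/2$. Since $\|\bA\|\le p/2$, we have $\bSigma\succ0$. The product $\bM\bN$ is a block of the integer matrix $\bA\bA^t$.

At the optimum $\bS_\gamma=\bQ_\gamma^{-1}$, that is,
\[
\bS_1^\opt=\bI-2\eta^2\bA(2\bI-\bS_2^\opt)^{-1}\bA^t,\qquad
\bS_2^\opt=\bI-2\eta^2\bA^t(2\bI-\bS_1^\opt)^{-1}\bA .
\]
Both blocks are thus at most $\bI$, and both inverses have norm at most one. It follows that
\[
\|(2\bI-\bS_2^\opt)^{-1}-\bI\|\le\|\bI-\bS_2^\opt\|\le2\eta^2\|\bA\|^2,
\]
and so
\[
\Big\|\frac{\bI-\bS_1^\opt}{2\eta^2}-\bA\bA^t\Big\|\le2\eta^2\|\bA\|^4\le\frac18 .
\]
Every feasible $\bS$ satisfies $\bS\preceq2\bI$, so the Hessian of $-\log\det\bS$ is at least $1/4$ in the Frobenius norm. Hence $\|\bS-\bS^\opt\|_F^2\le8\Delta(\bS)$. A gap of at most $\eta^4/32$ gives $\|\bS-\bS^\opt\|\le\eta^2/2$. The entries of $(\bI-\bS_1)/(2\eta^2)$ are then within $3/8$ of those of $\bA\bA^t$, and rounding recovers them. \qed

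\section{Proof of Theorem \ref{thm:cyclic}}\label{s:cyclic}

\paragraph{Reduction to an averaging process.}
Let all correlations equal $-1/(p-1+\xi)$, with $\xi>0$ small. Rescaling $\bGamma$ and $\bS$ by a common factor changes neither the gap nor the form of \eqref{eq:cyclic}. We may therefore take $\bGamma^{-1}=\mathbf 1\mathbf 1^t+\xi\bI$. Writing $s_j=S_{jj}$, the starting point becomes $s_j=1/(2(p+\xi))$.

Up to a constant, the loss is $-\log\det(\bI-\bGamma^{-1}\bS)-\sum_j\log s_j$. The determinant is affine in each $s_j$, and \eqref{eq:cyclic} sets $s_j$ to half the root of this affine function. The determinant is also polynomial in $\xi$, and at $\xi=0$ it equals $s_0=1-\sum_{j\ge1}s_j$.

As $\xi\to0$, any fixed number of iterates thus converge to those for the loss \eqref{eq:toy}. There, an update replaces both $s_j$ and $s_0$ by their average, and initially $s_0=1/2$. The matrix $\bI/(p+1)$ is feasible for $\xi<1$, so the limit inferior of the gap is at least
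\begin{equation}\label{eq:limgap}
-\sum_{j=0}^p\log\big((p+1)s_j\big).
\end{equation}
It suffices to show that \eqref{eq:limgap} is at least $(p+1)/32$ after $N=\lfloor p^2/2048\rfloor$ sweeps.

\paragraph{Slow mixing.}
Place $s_0,\dots,s_p$ in cells $0,\dots,p$ of a circle, indexed modulo $p+1$. The two values involved in an update are equal afterwards, so we may exchange their labels. With this convention, update number $n$ averages the contents of cells $n-1$ and $n$.

The contents are then the distribution of a random token. If the token is in cell $n-1$ or $n$ at update $n$, it moves to one of these two cells with equal probabilities. If it lands in cell $n$, it is next involved at update $n+1$. Otherwise it is next involved at update $n+p$, which is congruent to $n-1$.

With probability $1/2$ the token starts in cell $0$. In that case the times at which it is involved are congruent to $1+\zeta_0,1+\zeta_1,\dots$, where $\zeta$ is a simple random walk started at zero. Each downward step of $\zeta$ takes $p$ updates. The first $N$ sweeps therefore concern only the part of the walk before its $N$th downward step, which is a stopping time of mean $2N$. By Doob's maximal inequality and Wald's identity, the probability that $|\zeta|$ reaches $p/16$ by this time is at most $2N(16/p)^2\le1/4$.

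After $N$ sweeps, a fixed set of at most $p/8+2\le(p+1)/4$ cells thus has mass at least $3/8$. The vector $(s_0,\dots,s_p)$ is at total variation distance at least $1/8$ from the uniform distribution. The quantity \eqref{eq:limgap} is $p+1$ times the Kullback--Leibler divergence of the uniform distribution from this vector. By Pinsker's inequality it is at least $(p+1)/32$. \qed

\end{document}
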